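\documentclass[draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
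\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Sall}{\mathcal{S}_{\mathrm{all}}}
\newcommand{\Ssc}{\mathcal{S}_{\mathrm{sc}}}

\begin{document}

\title{The Exact Minimax Distributional Discrepancy over Anisotropic Noise Schedules in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the smallest Kullback-Leibler (KL) divergence that a diffusion model can guarantee with $N$ denoiser evaluations when both the noise schedule and the sampler are free to be designed. The schedule may be matrix valued, noncommuting and adaptive, the sampler may be any randomized algorithm, and the source may be any distribution satisfying a covariance constraint. For denoisers that are accurate in mean square, we show that in high dimension the minimax terminal KL divergence equals the mutual information of the Gaussian source divided by $U(N)$, the renewal function of the uniform distribution. Thus $U(0)=1$, $U(1)=e$, $U(2)=e^2-e$, and $U(N)\approx 2N+2/3$. The optimum is attained by a sampler that reveals the data along random subspaces, and the converse follows from a superposition code that is hard for all noise covariances at once. We further prove that scalar schedules are suboptimal even for white covariance: for large $N$, they lose an explicit factor that grows logarithmically with the terminal signal-to-noise ratio.
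\end{abstract}

\section{Introduction}

Diffusion models (DMs)~\cite{ho,song} generate data by repeatedly calling a denoiser trained on corrupted samples. Their cost is the number of function evaluations (NFEs), and at a given cost their accuracy depends on two design choices. The first is the noise schedule, which may be scalar~\cite{karras} or anisotropic~\cite{sahoo}. The second is the rule that turns denoiser outputs into a sample.

Sun, Poor and Zhang~\cite{spz} studied the first choice through the Kullback-Leibler (KL) divergence between the source and the generated distribution. For a Gaussian source and a first-order deterministic sampler, they showed that the best eigenmode-wise schedule follows a tangent law. They also proved that, for fine discretizations, the Gaussian source minimizes a path-space divergence among all sources with the same covariance. These results describe the most favorable source. A designer who knows only the covariance needs the opposite guarantee: which schedule and which sampler are best when the source can be anything with that covariance, and what discrepancy remains?

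Existing results answer parts of this question for scalar schedules. In dimension $L$, the KL divergence of ancestral sampling with $N$ steps is at most of order $L/N$, up to logarithmic factors~\cite{benton,conforti}. This bound can be written as an area under the minimum mean squared error (MMSE) curve and optimized over the time grid~\cite{rp25,abz,wainwright}. For general samplers, about $\sqrt L$ evaluations are necessary~\cite{xp} and sufficient~\cite{ccclwz,wz} to reach a small constant total error with accurate scores, and lower bounds on parallel rounds are also known~\cite{kw}. For Gaussian sources with unknown covariance, sampler design is a problem of rational approximation~\cite{liu,becker}. These works do not determine the best discrepancy over general sources at a fixed number of NFEs, nor the best matrix-valued schedule.

In this paper, we solve the joint design problem. Let the source have second moment at most $\bSig$, and let the target be the source observed at a terminal signal-to-noise ratio (SNR) $S$. We prove that, for every fixed $N$ and as $L\to\infty$,
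\begin{equation}\label{eq:intro}
\min_{\text{schedule, sampler}}\ \max_{\text{source, accurate denoiser}}\ \KL(\text{target}\,\|\,\text{output})
=\frac{\log\det(\bI+S\bSig)}{2\,U(N)}+o(L).
\end{equation}
Here $U(N)$ is the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $N$. For $N=0$, \eqref{eq:intro} is the Gaussian case of the redundancy--capacity theorem~\cite{mf}. One evaluation reduces the redundancy by the factor $e$, two evaluations by $e^2-e$, and so on, whatever the covariance spectrum.

The optimal schedule does not lower the noise gradually. It exposes a growing random subspace at full SNR and hides the complement entirely. Sampling by sequential linear observations was proposed by Montanari~\cite{montanari}. Our analysis combines two known ideas. One is that random projections of a posterior are nearly Gaussian~\cite{df,reeves}, as used by Reeves and Pfister for compressed sensing~\cite{rp19}. The other is that the error of masked sampling is a Riemann-sum error of an information curve~\cite{ccl,lz}. We prove the form of the first statement that we need under a second-moment constraint alone. Choosing the subspace dimensions then becomes a game on the unit interval. For $N=1$ it is the pricing game of Bergemann and Schlag~\cite{bs}, and we solve it for all $N$.

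The converse uses a random superposition code~\cite{cover,bustin}, together with soft covering~\cite{wyner} in its doubly exponential form~\cite{gcp}. We borrow from \cite{xp} the use of a random code with a denoiser that is uninformative at atypical inputs; round-by-round exposure arguments appear in \cite{kw}. The difficulty here is that the sampler can shape the noise covariance to decode many layers at once. We prevent this by placing the layers along the matrix path $(\bI+S\bSig)^z$, $0\le z\le1$, on which no admissible observation carries more information about a later layer than about an earlier one.

Finally, we quantify what is lost by conventional schedules. For white covariance, every schedule that is a function of the covariance is scalar, including both tangent laws of \cite{spz}. We show that the asymptotically best scalar schedule follows a hyperbolic tangent law, and that at high SNR its discrepancy exceeds \eqref{eq:intro} by a factor of about $\frac14\log\mathrm{SNR}$.

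\cref{sec:pre} formulates the problem. \cref{sec:main} proves \eqref{eq:intro}, and \cref{sec:scalar} treats scalar schedules. \cref{sec:conclu} discusses the scope of the results. The longer proofs are in the appendices.

\textit{Notation:} Logarithms are natural, $h(\cdot)$ is differential entropy, and $h_0\coloneqq\frac12\log(2\pi e)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\preceq$ for the positive semidefinite order. The Gaussian density is $\mathcal N(\cdot\,;\bmm,\bSig)$. A hat marks an object produced by the sampler.

\section{Preliminaries}\label{sec:pre}

This section defines the admissible schedules and samplers, and the two quantities that appear in \eqref{eq:intro}.

\subsection{Anisotropic Forward Processes}

Let $\bx_0\sim q$ take values in $\mathbb R^L$ and satisfy the covariance constraint $\E[\bx_0\bx_0^\top]\preceq\bSig$. A linear Gaussian forward process has marginals $\bx_t=\boldsymbol\alpha_t\bx_0+\boldsymbol\sigma_t\beps$, where $\beps\sim\mathcal N(\mathbf0,\bI)$ and $\boldsymbol\sigma_t$ is invertible. We do not require these matrices to commute with each other or with $\bSig$. After whitening the noise and rotating, observing $\bx_t$ is equivalent to observing
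\begin{equation}\label{eq:obs}
\by=\bS^{1/2}\bx_0+\beps,\qquad \bS\coloneqq\boldsymbol\alpha_t^\top(\boldsymbol\sigma_t\boldsymbol\sigma_t^\top)^{-1}\boldsymbol\alpha_t .
\end{equation}
We call $\bS$ the SNR matrix. As is usual for general sources, sampling stops at a finite terminal SNR $S$, so the target $q_S$ is the law of $\bx=\bx_0+S^{-1/2}\beps$. The SNR matrices obtainable by further corrupting the target, and the scalar ones among them, are
\[
\Sall\coloneqq\{\bS:\mathbf0\preceq\bS\preceq S\bI\},\qquad \Ssc\coloneqq\{s\bI:0\le s\le S\}.
\]

Let $\mathcal S$ be either family. A denoiser is a Borel map $\bD:\mathbb R^L\times\mathcal S\to\mathbb R^L$. It is \emph{$\zeta$-accurate} for $q$ if, under \eqref{eq:obs},
\begin{equation}\label{eq:acc}
\E\big\|\bD(\by,\bS)-\E[\bx_0|\by]\big\|^2\le\zeta\qquad\text{for every }\bS\in\mathcal S .
\end{equation}
The left side is the excess training loss at $\bS$, summed over all $L$ coordinates.

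\subsection{Samplers and the Minimax Discrepancy}

An \emph{$N$-round sampler} knows $\bSig$ and $S$, has a random seed, and accesses the source only through $\bD$. In each round it evaluates $\bD$ at up to $Q$ pairs $(\by,\bS)\in\mathbb R^L\times\mathcal S$, chosen measurably from the seed and the answers of earlier rounds. It then outputs $\hat\bx\sim\hat p$. Computation is unrestricted. For $Q=1$, $N$ is the number of NFEs. The model includes ancestral, deterministic, multistep, higher-order and parallel samplers, with fixed or adaptive schedules. The minimax discrepancy is
\begin{equation}\label{eq:minimax}
\mathcal R_N(\bSig;\mathcal S)\coloneqq\inf_{\text{samplers}}\ \sup_{(q,\bD)}\ \KL(q_S\,\|\,\hat p),
\end{equation}
where $q$ satisfies the covariance constraint and $\bD$ is $\zeta$-accurate for $q$.

Throughout, $N$, $S$ and $\mu_{\max}$ are fixed, $\bSig\preceq\mu_{\max}\bI$, and $L\to\infty$ with
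\begin{equation}\label{eq:regime}
e^{-o(L)}\le\zeta\le o(L),\qquad 1\le Q\le e^{o(L)} .
\end{equation}
The leading term of our results is the same throughout this range. All error terms are uniform in $\bSig$, $q$ and $\bD$.

\subsection{The Gaussian Source and the Renewal Function}

For the Gaussian source $\mathcal N(\mathbf0,\bSig)$, the mutual information between $\bx_0$ and the target is
\[
I_G\coloneqq\tfrac12\log\det(\bI+S\bSig).
\]
Let $W,W_1,W_2,\dots$ be independent and uniform on $[0,1]$. Their renewal function~\cite{feller} is $U(x)\coloneqq\sum_{m\ge0}\PP(W_1+\dots+W_m\le x)$. It vanishes for $x<0$, jumps to $U(0)=1$, and satisfies
\begin{equation}\label{eq:renewal}
U(x)=1+\E\,U(x-W)\quad(x\ge0),\qquad U'(x)=U(x)-U(x-1)\ge1\quad(\text{a.e. }x>0).
\end{equation}
The inequality holds because $(x-1,x]$ always contains a partial sum. In particular,
\[
U(1)=e,\qquad U(2)=e^2-e,\qquad U(3)=e^3-2e^2+\tfrac e2,\qquad U(N)=2N+\tfrac23+o(1)\ \ (N\to\infty).
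\]

Rescaling and rotating $\bx_0$, we may take $S=1$ and $\bSig=\mathrm{diag}(\mu_1,\dots,\mu_L)$ with $\mu_1\ge\dots\ge\mu_L$. We do so in all propositions and proofs.

\section{Minimax Discrepancy over Anisotropic Schedules}\label{sec:main}

We first solve a one-dimensional grid design problem. We then reduce both the upper and the lower bound on \eqref{eq:minimax} to it.

\subsection{Renewal Law}

Given a grid $u_1,\dots,u_N\in[0,1]$ and a point $\tau\in[0,1]$, let $\tau^+$ be the smallest element of $\{u_1,\dots,u_N,1\}$ that is at least $\tau$. In our application, $\tau$ is the time at which a piece of information about the source becomes available, and $\tau^+-\tau$ is the delay until the next denoiser call collects it.

\begin{theorem}[Renewal Law]\label{thm:renewal}
Let $T$ be uniform on $(0,1)$, and define the random grid
\begin{equation}\label{eq:grid}
u_j\coloneqq1-\frac{U(N-j+T)}{U(N)},\qquad j=1,\dots,N .
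\end{equation}
Then $\E[\tau^+-\tau]\le1/U(N)$ for every $\tau\in[0,1]$. Conversely, there is a distribution $\nu$ on $[0,1]$ such that $\E_{\tau\sim\nu}[\tau^+-\tau]\ge1/U(N)$ for every grid of at most $N$ points.
\end{theorem}

\begin{proof}
If $\tau>1-1/U(N)$, the first claim is immediate. Otherwise write $\tau=1-U(x)/U(N)$ with $x\in[0,N]$. The largest point of $T+\mathbb Z$ not exceeding $x$ is $x-W$, with $W$ uniform on $[0,1]$. Hence $\tau^+=1-U(x-W)/U(N)$, also when $x-W<0$. By \eqref{eq:renewal}, the expected delay is exactly $1/U(N)$.

For the converse, let $\beta$ have law $\mathrm dU/U(N)$ on $[0,N]$, including the atom at $0$, and let $\nu$ be the law of $1-U(N-\beta)/U(N)$. A grid point above $1-1/U(N)$ can be lowered to that value without increasing the delay. We may therefore assume that the grid points are $1-U(x_j)/U(N)$ with $x_j\in[0,N]$.

Give the intervals $[\alpha,N-\beta]\subseteq[0,N]$ the measure $\omega=\mathrm dU(\alpha)\,\mathrm dU(\beta)$. With the maximum of the empty set taken as zero,
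\[
U(N)^2\,\E_\nu[\tau^+-\tau]=\int_{[0,N]}\Big(U(N-\beta)-\max_{x_j\le N-\beta}U(x_j)\Big)\dd U(\beta)=\omega\{\text{intervals containing no }x_j\}.
\]
Call an interval \emph{short} if its length is less than one, and let $\omega_0$ be the total mass of the short intervals. By \eqref{eq:renewal}, the short intervals strictly to the left of a point $x\in[0,N]$ have mass $\int_0^xU'(y)U'(N-y)\dd y$. Those strictly to its right have mass $\int_x^NU'(y)U'(N-y)\dd y$. The sum does not depend on $x$, so the short intervals containing $x$ have a mass $\omega_1$ that does not depend on $x$.

Every grid therefore misses mass at least $\omega_0-N\omega_1$. The points $T,T+1,\dots,T+N-1$ miss exactly this mass, since no short interval contains two of them and every other interval contains at least one. Thus every realization of \eqref{eq:grid} is optimal against $\nu$. Averaging over $T$ and using the first paragraph shows that the optimal value is $1/U(N)$.
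\end{proof}

\subsection{Random-Subspace Sampler}

The sampler generates $\hat\bx$ in $N+1$ batches of random orthogonal coordinates. Since it does not know the residual variance of the source, it draws each batch from the scale mixture
\[
f_d(\bw)\coloneqq\sum_{i\ge1}\frac{1}{i(i+1)}\,\mathcal N\big(\bw;\mathbf0,(1+i/L)\bI\big),\qquad \bw\in\mathbb R^d,\quad d\le L .
\]
Keeping only the term $i=\lfloor L(a-1)\rfloor+1$ gives, for every $a\ge1$ and every $\bw$,
\begin{equation}\label{eq:mixture}
-\log f_d(\bw)\le\frac d2\log(2\pi a)+\frac{\|\bw\|^2}{2a}+2\log(2La)+\frac12 .
\end{equation}

Fix an integer $B\ge1$ and put $n=\lfloor L/B\rfloor$. The sampler proceeds as follows.
\begin{enumerate}
\item Split the first $Bn$ eigenmodes into $B$ consecutive bins of size $n$. In each bin $b$, independently draw a uniformly random orthonormal basis $\bth_{b,1},\dots,\bth_{b,n}$. Let $\bP_k$ be the projection onto the span of $\{\bth_{b,i}:b\le B,\ i\le k\}$.
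\item Draw the grid \eqref{eq:grid}, set $u_0=0$ and $u_{N+1}=1$, and put $k_j=\lfloor nu_j\rfloor$.
\item For $j=0,\dots,N$, suppose that $\bP_{k_j}\hat\bx$ has been generated. Set $\mathbf d_0=\mathbf0$ and, for $j\ge1$,
\[
\mathbf d_j=\bD\big(\bP_{k_j}\hat\bx+(\bI-\bP_{k_j})\boldsymbol\xi_j,\ \bP_{k_j}\big),\qquad\boldsymbol\xi_j\sim\mathcal N(\mathbf0,\bI).
\]
Independently in each bin $b$, draw the vector $\big(\bth_{b,i}^\top(\hat\bx-\mathbf d_j)\big)_{k_j<i\le k_{j+1}}$ from $f_{k_{j+1}-k_j}$.
\item Draw the remaining $L-Bn$ coordinates independently from $\mathcal N(0,1+\mu_{\max})$.
\end{enumerate}

\begin{proposition}[Achievability]\label{prop:ach}
The random-subspace sampler uses $N$ NFEs. For every source satisfying the covariance constraint and every $\zeta$-accurate denoiser, including the exact one,
\[
\KL(q_S\,\|\,\hat p)\le\frac{I_G}{U(N)}+\frac{L}{2B}\log(1+\mu_{\max})+o(L).
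\]
\end{proposition}

\textit{Proof sketch:} A large eigenvalue of the posterior covariance makes the next random coordinate very informative, so it can occur at only a few stages. At the other stages, a fresh coordinate is nearly Gaussian given the residual norm. The entropy of the target is then the integral of a decreasing curve, and the cross-entropy of the sampler is at most a left Riemann sum of the same curve, up to $o(L)$. Their difference is an expected delay as in \cref{thm:renewal}. The full proof is in Appendix~\ref{app:ach}.

\subsection{Layered Sources}

The lower bound uses a superposition code with $K$ layers. Layer $i$ has about $e^{r_i}$ codewords and reduces the residual covariance from $\bM_{i-1}$ to $\bM_i$. Fix $K$ and $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:layers}
(1-\delta)\bSig\succeq\bM_0\succeq\bM_1\succeq\dots\succeq\bM_K=\mathbf0,\qquad r_1,\dots,r_K\ge3\delta L .
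\end{equation}
The information that an observation with SNR matrix $\bS$ carries about a Gaussian layer $i$, given the earlier layers, is
\[
g_i(\bS)\coloneqq\tfrac12\log\det(\bI+\bS\bM_{i-1})-\tfrac12\log\det(\bI+\bS\bM_i).
\]
The \emph{level} $\kappa(\bS)$ is the largest $k\in\{0,\dots,K\}$ such that $g_i(\bS)\ge r_i+2\delta L$ for all $i\le k$. It counts the layers that can be decoded successively. We call the layers \emph{separated} for $\mathcal S$ if
\begin{equation}\label{eq:sep}
\kappa(\bI)=K,\qquad g_i(\bS)\le r_i-2\delta L\quad\text{for all }\bS\in\mathcal S\text{ and }i\ge\kappa(\bS)+2 .
\end{equation}

\begin{proposition}[Layered Converse]\label{prop:conv}
Under \eqref{eq:layers} and \eqref{eq:sep}, we have $\mathcal R_N(\bSig;\mathcal S)\ge\Gamma-K\delta L-o(L)$, where
\begin{equation}\label{eq:Gamma}
\Gamma\coloneqq\min_{0=k_0\le k_1\le\dots\le k_{N+1}=K}\ \sum_{t=1}^{N+1}\ \sum_{i=k_{t-1}+2}^{k_t}(\gamma_{i,t}-r_i).
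\end{equation}
Here $\gamma_{i,t}\coloneqq\inf\{g_i(\bS):\bS\in\mathcal S,\ \kappa(\bS)\ge k_t\}$ for $t\le N$, and $\gamma_{i,N+1}\coloneqq g_i(\bI)$.
\end{proposition}

\textit{Proof sketch:} The denoiser decodes the first $\kappa(\bS)$ layers, averages over the next one, and treats the rest as Gaussian. If decoding fails, it returns zero. By \eqref{eq:sep}, its error is exponentially small for all $\bS$ simultaneously. A query chosen without knowledge of layer $i$ passes the decoding test of that layer with probability at most about $e^{r_i-g_i(\bS)}$. The sampler must pass all $K$ layers in $N+1$ attempts, counting its output as the last, so it reaches the typical set of the target with probability at most about $e^{-\Gamma}$. The full proof is in Appendix~\ref{app:conv}.

To apply \cref{prop:conv} to $\Sall$, we need layers that no noise covariance can reorder.

\begin{lemma}\label{lem:convex}
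For every $\bS\in\Sall$, the function $z\mapsto\log\det\big(\bI+\bS((\bI+\bSig)^z-\bI)\big)$ is convex on $[0,1]$.
\end{lemma}

\begin{proof}
By continuity, we may assume that $\bS$ is invertible. Then $\mathbf V\coloneqq\bS^{-1}-\bI\succeq\mathbf0$, and the determinant equals
\[
\det\bS\cdot\det\big(\mathbf V+(\bI+\bSig)^z\big)=\det\bS\sum_{A\subseteq\{1,\dots,L\}}\det(\mathbf V_{A^c})\prod_{\ell\in A}(1+\mu_\ell)^z,
\]
where $\mathbf V_{A^c}$ is the principal submatrix indexed by the complement of $A$. This is a sum of exponentials in $z$ with nonnegative coefficients, so its logarithm is convex.
\end{proof}

\subsection{The Minimax Formula}

\begin{theorem}[Exact Minimax Discrepancy]\label{thm:main}
For every $N\ge0$ and $S>0$, in the regime \eqref{eq:regime},
\[
\mathcal R_N(\bSig;\Sall)=\frac{\log\det(\bI+S\bSig)}{2\,U(N)}+o(L).
\]
\end{theorem}

\begin{proof}
The upper bound follows from \cref{prop:ach} by letting $L\to\infty$ and then $B\to\infty$.

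For the lower bound, fix $K\ge2$. It suffices to prove $\mathcal R_N\ge I_G/U(N)-\mathcal O(L/K)-o(L)$, and we may assume $I_G\ge L/K$. Let $\tau_i$ be the $(i/K)$-quantile of the distribution $\nu$ in \cref{thm:renewal}. Choose
\[
\bM_i=(\bI+\bSig)^{\frac{K-i}{K+1}}-\bI,\qquad
r_i=\frac{I_G}{K+1}\left[\Big(1-\frac1K\Big)\tau_i+\frac{i}{K(K+1)}\right],\qquad
\delta=\frac{1}{4K^2(K+1)^2}.
\]
Then $\bM_0\preceq\frac K{K+1}\bSig$ and $g_i(\bI)=I_G/(K+1)$. Consecutive terms of the sequence $0,r_1,\dots,r_K,I_G/(K+1)$ increase by at least $4\delta L$. This gives \eqref{eq:layers} and $\kappa(\bI)=K$.

By \cref{lem:convex}, $g_1(\bS)\ge\dots\ge g_K(\bS)$ for every $\bS\in\Sall$. If $k=\kappa(\bS)$ and $i\ge k+2$, then
\[
g_i(\bS)\le g_{k+1}(\bS)<r_{k+1}+2\delta L\le r_i-2\delta L,
\]
so \eqref{eq:sep} holds. The same monotonicity gives $\gamma_{i,t}\ge r_{k_t}$ for $i\le k_t$ and $t\le N$.

Fix a sequence $(k_t)$ in \eqref{eq:Gamma}, and define $(\cdot)^+$ using the grid $\{\tau_{k_t}:1\le t\le N,\ k_t\ge1\}$. Every term of \eqref{eq:Gamma} satisfies
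\[
\gamma_{i,t}-r_i\ge\frac{I_G}{K+1}\Big(1-\frac1K\Big)(\tau_i^+-\tau_i),
\]
and at most $N+1$ indices $i$ are absent from the sum. Put $\tau_0=0$. A quantile $\tau$ of $\nu$ whose order lies in $(\frac{i-1}K,\frac iK]$ satisfies $\tau^+-\tau\le\tau_i^+-\tau_{i-1}$. Hence \cref{thm:renewal} yields $\sum_{i=1}^K(\tau_i^+-\tau_i)\ge K/U(N)-1$. Therefore
\[
\Gamma\ge\frac{I_G}{K+1}\Big(1-\frac1K\Big)\Big(\frac K{U(N)}-N-2\Big)\ge\frac{I_G}{U(N)}-\mathcal O(L/K),
\]
and \cref{prop:conv} completes the proof.
\end{proof}

The optimal sampler makes one query per round and fixes its SNR matrices in advance. Thus adaptive schedules, higher-order solvers and subexponentially many parallel evaluations do not improve the leading term. The theorem also gives the Gaussian source a second extremal role besides that in \cite{spz}. It is the easiest member of the class, since it can be sampled with no evaluations when $\bSig$ is known, yet its mutual information determines the discrepancy of the hardest members.

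\section{Performance Gap of Scalar Schedules}\label{sec:scalar}

We now take $\bSig=\mu\bI$ and allow only scalar noise. Put $\Theta\coloneqq\operatorname{arcsinh}\sqrt{S\mu}$, so that $I_G=L\log\cosh\Theta$. Define the SNR schedule $s(u)$ by the \emph{hyperbolic tangent law}
\begin{equation}\label{eq:tanh}
\frac{\mu s(u)}{1+\mu s(u)}=\tanh\Theta\,\tanh u,\qquad 0\le u\le\Theta .
\end{equation}
It increases from $s(0)=0$ to $s(\Theta)=S$.

\begin{theorem}[Hyperbolic Tangent Law]\label{thm:scalar}
For every $N\ge1$ and $S,\mu>0$, in the regime \eqref{eq:regime},
\[
\frac{N+1}{2}\log\cosh\frac{\Theta}{N+1}-o(1)\le\frac1L\,\mathcal R_N(\mu\bI;\Ssc)\le\frac{\Theta^2}{4N}+o(1).
\]
The upper bound is achieved by ancestral sampling on a randomly shifted uniform grid in $u$.
\end{theorem}

\begin{proof}
Define $z(v)\coloneqq\mu(1-\coth\Theta\tanh v)$, which decreases from $\mu$ to $0$ on $[0,\Theta]$. Since $1/s(u)+z(v)=\mu\coth\Theta\,(\coth u-\tanh v)$, differentiation gives
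\begin{equation}\label{eq:area}
\frac{s'(u)\,|z'(v)|}{\big(1+s(u)z(v)\big)^2}=\frac1{\cosh^2(u-v)} .
\end{equation}

\emph{Upper bound.} We use the path-space calculation of \cite{rp25} with matched variances as in \cite{bao}. Let $s_0=0$, $s_{N+1}=1$, and $s_j=s(\Theta(j-1+T)/N)$ for $1\le j\le N$, with $T$ uniform on $(0,1)$. Put $\delta_j=s_{j+1}-s_j$. Starting from $\hat\by_0=\mathbf0$, let
\[
\hat\by_{j+1}=\hat\by_j+\delta_j\bD\big(\hat\by_j/\sqrt{s_j},s_j\bI\big)+\sqrt{\delta_j}\,\bw_j,\qquad\bw_j\sim f_L,
\]
where the denoiser term is omitted for $j=0$. The output is $\hat\by_{N+1}$.

Let $e(s)$ be the MMSE per coordinate at SNR $s>0$, and set $e(0)=\mu$. We compare the sampler with the process $s\bx_0+\mathbf B_s$ at the grid points, where $\mathbf B$ is a standard Wiener process. By \eqref{eq:mixture} with $a=1+\delta_je(s_j)$, the cross-entropy of the path is at most $\sum_j\frac L2\log\big(2\pi e\,\delta_j(1+\delta_je(s_j))\big)+o(L)$. Its entropy is $\sum_j\frac L2\log(2\pi e\,\delta_j)+I(\bx_0;\bx)$. Data processing, convexity and the I-MMSE relation $I(\bx_0;\bx)=\frac L2\int_0^1e(s)\dd s$~\cite{gsv} give
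\begin{equation}\label{eq:elbo}
\KL(q_S\,\|\,\hat p)\le\frac L2\,\E_T\Big[\sum_{j=0}^N\log\big(1+\delta_je(s_j)\big)-\int_0^1e(s)\dd s\Big]+o(L).
\end{equation}

Correcting an estimate linearly with the next increment of the process shows that $e(s')\le e(s)/(1+(s'-s)e(s))$ for $s'>s\ge0$; this is the single-crossing property~\cite{gwsv}. Hence $e(s)=m(s)/(1+sm(s))$ for a nonincreasing function $m\ge0$ with $m(0)=\mu$. The bracket in \eqref{eq:elbo} equals
\[
\sum_{j=0}^N\int_{s_j}^{s_{j+1}}\!\int_{m(s)}^{m(s_j)}\frac{\mathrm dz\dd s}{(1+sz)^2}.
\]
For fixed $z$, the variable $s$ ranges at most from the point where $m$ falls to $z$ until the next grid point. In the coordinate $u$, this range has expected length at most $\Theta/(2N)$. By \eqref{eq:area}, the expected bracket is at most $\Theta^2/(2N)$.

\emph{Lower bound.} Fix $K$, and for $0\le i\le K$ put $v_i=\Theta(i+1)/(K+1)$, $\bM_i=z(v_i)\bI$ and $\bS_i=s(v_i)\bI$. The function $g_i(s\bI)/L$ is strictly increasing in $s$ and does not depend on $L$. Choose $\delta\le K^{-2}$ so small that $z(v_0)\le(1-\delta)\mu$ and $g_i(\bS_i)-g_i(\bS_{i-1})\ge6\delta L$ for all $i$. Set $r_i=g_i(\bS_i)-3\delta L$.

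Then \eqref{eq:layers} holds and $\kappa(\bI)=K$. If $\kappa(s\bI)=k<K$, then $s<s(v_{k+1})$, which gives \eqref{eq:sep}. If $\kappa(s\bI)\ge k\ge1$, then $s>s(v_{k-1})$. Since $g_i(s\bI)=\frac L2\int_{z(v_i)}^{z(v_{i-1})}\int_0^s(1+s'z)^{-2}\dd s'\dd z$, identity \eqref{eq:area} gives
\[
\gamma_{i,t}-r_i\ge g_i(\bS_{k_t-1})-g_i(\bS_i)=\frac L2\int_{v_{i-1}}^{v_i}\big[\tanh(v_{k_t-1}-v)-\tanh(v_i-v)\big]\dd v .
\]
The $t$-th inner sum in \eqref{eq:Gamma} is therefore at least $\frac L2\log\cosh(v_{k_t}-v_{k_{t-1}})-\mathcal O(L/K)$. These $N+1$ differences add up to $\Theta K/(K+1)$. Convexity of $\log\cosh$ and \cref{prop:conv} give the claim as $K\to\infty$.
\end{proof}

Both bounds in \cref{thm:scalar} are asymptotic to $\Theta^2/(4N)$ as $N\to\infty$. Dividing by the value in \cref{thm:main} gives the exact cost of restricting the schedule.

\begin{corollary}[Performance Gap]\label{cor:gap}
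As $L\to\infty$ and then $N\to\infty$, the upper and lower limits of $\mathcal R_N(\mu\bI;\Ssc)/\mathcal R_N(\mu\bI;\Sall)$ both equal
\[
\frac{\operatorname{arcsinh}^2\sqrt{S\mu}}{\log(1+S\mu)} .
\]
This ratio exceeds one for every $S\mu>0$, and is asymptotic to $\frac14\log(S\mu)$ as $S\mu\to\infty$.
\end{corollary}

At $S\mu=10^4$, for example, the ratio is about $3.05$. In the Gaussian analysis of \cite{spz}, the gap between the scalar and anisotropic tangent laws vanishes for white covariance. \cref{cor:gap} shows that, for general sources, anisotropic noise has a further benefit that is unrelated to the covariance spectrum.

\section{Conclusion}\label{sec:conclu}

We have determined the minimax terminal KL divergence over all linear Gaussian noise schedules and all samplers, for every fixed number of NFEs and every bounded covariance spectrum. It equals the Gaussian mutual information divided by $U(N)$, and it is attained by revealing random subspaces according to the renewal law.

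The results have three limitations. First, the lower bounds use a denoiser whose error is exponentially small but not zero; for exact denoisers we have proved only the upper bounds. Second, $N$ is fixed as the dimension grows, and the formula cannot persist up to the range $N\approx\sqrt L$ treated in \cite{ccclwz,wz}. Third, the criterion is the forward KL divergence, that is, the excess log-loss. This criterion is what allows the sampler to draw its variances at random at negligible cost. Whether random-subspace schedules improve perceptual quality with trained networks remains to be tested.

\appendices

\section{Proof of \cref{prop:ach}}\label{app:ach}

Let $\bx=\bx_0+\beps$ be a true target sample, independent of the randomness of the sampler. Let $\mathcal G_k$ be generated by $\bP_k\bx$ and the first $k$ basis vectors of every bin, and put $\bmm_k=\E[\bx_0|\mathcal G_k]$. For $0\le k<n$, let $\br_{b,k}$ be the projection of $\bx_0-\bmm_k$ onto the $(n-k)$-dimensional unrevealed part of bin $b$. Define
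\[
H_b(k)\coloneqq h\big(\bth_{b,k+1}^\top\bx\,\big|\,\mathcal G_k,\bth_{b,k+1}\big)-h_0,\qquad
\Phi_b(k)\coloneqq\tfrac12\,\E\log\Big(1+\frac{\|\br_{b,k}\|^2}{n-k}\Big).
\]
Conditioning on the other basis vectors would not change $H_b(k)$. If $\bar\mu_b$ is the largest eigenvalue in bin $b$, both quantities lie in $[0,\frac12\log(1+\bar\mu_b)]$. Since basis vectors are exchangeable and conditioning reduces entropy, $H_b$ is nonincreasing.

\begin{lemma}\label{lem:clt}
For fixed $B$ and every bin $b$, $\frac1n\sum_{k=0}^{n-1}\max\{\Phi_b(k)-H_b(k),0\}\to0$, uniformly over the sources.
\end{lemma}

\begin{proof}
Fix $k$ with $d\coloneqq n-k\ge3$, and abbreviate $\br=\br_{b,k}$ and $\bth=\bth_{b,k+1}$. Given $\mathcal G_k$, the vector $\br$ has mean zero; denote its covariance by $\bC$. The vector $\bth$ is uniform on the unit sphere of the unrevealed part of the bin, $Z=\bth^\top\beps$ is standard normal, and $\br,\bth,Z$ are conditionally independent.

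Let $\phi$ be the standard normal density. Given $\mathcal G_k$ and $\bth$, the variable $Y=\bth^\top\br+Z$ has density
\[
p_{\bth}(y)=\E_{\br}\,\phi(y-\bth^\top\br).
\]
Put $\bar p=\E_{\bth}\,p_{\bth}$. Then $H_b(k)+h_0=\E\,h(p_{\bth})$ and $\E Y^2\le1+\mu_{\max}$.

\emph{Step 1: the averaged density.} Let $\theta_1$ be one coordinate of a uniform unit vector in $\mathbb R^d$. The density of $\sqrt d\,\theta_1$ is $c_d(1-y^2/d)_+^{(d-3)/2}\le c_d\,e^{-(d-3)y^2/(2d)}$, where $c_d\to(2\pi)^{-1/2}$. Hence $h(\sqrt d\,\theta_1)=h_0-\eta_d$ with $0\le\eta_d\to0$. Conditioning on $\br$ and applying the entropy power inequality gives
\begin{equation}\label{eq:step1}
\E\,h(\bar p)\ge h_0+\Phi_b(k)-\eta_d .
\end{equation}

\emph{Step 2: dependence on the direction.} By the Cauchy-Schwarz inequality,
\[
\|\nabla_{\bth}p_{\bth}(y)\|^2=\big\|\E_{\br}[\br\,\phi'(y-\bth^\top\br)]\big\|^2\le\|\bC\|\,\E_{\br}\,\phi'(y-\bth^\top\br)^2 .
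\]
The Poincar\'e inequality on the sphere, $\mathrm{Var}(F)\le\E\|\nabla F\|^2/(d-1)$, therefore gives $\int\mathrm{Var}_{\bth}(p_{\bth}(y))\dd y\le\|\bC\|/(d-1)$. Now
\[
h(\bar p)-\E_{\bth}h(p_{\bth})=\int\E_{\bth}\Big[p_{\bth}\log\frac{p_{\bth}}{\bar p}\Big]\dd y .
\]
The integrand is at most $\mathrm{Var}_{\bth}(p_{\bth})/\bar p$. Since $p_{\bth}\le1$, it is also at most $\bar p\log(1/\bar p)\le4\bar p^{3/4}$. For $\lambda>0$, use the first bound where $\bar p>\lambda$ and the second elsewhere. Since $(\int\sqrt{\bar p})^2\le\pi\int(1+y^2)\bar p$, combining with \eqref{eq:step1} yields
\begin{equation}\label{eq:step2}
\Phi_b(k)-H_b(k)\le\eta_d+\frac{\E\|\bC\|}{\lambda(d-1)}+4\lambda^{1/4}\sqrt{\pi(2+\mu_{\max})}.
\end{equation}

\emph{Step 3: the posterior covariance.} Let $\Delta_k=\E\|\bmm_{k+1}-\bmm_k\|^2$. Since $(\bmm_k)$ is a martingale, $\sum_k\Delta_k\le\mu_{\max}L$. The reduction $\Delta_k$ in MMSE is at least that achieved by the best linear estimate of $\br$ from $Y$, so
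\[
\Delta_k\ge\E\,\frac{\|\bC\bth\|^2}{1+\bth^\top\bC\bth}\ge\frac{(\E\|\bC\bth\|)^2}{1+\mu_{\max}}\ge\frac{(\E\|\bC\|)^2}{4d(1+\mu_{\max})}.
\]
The last step projects onto the top eigenvector of $\bC$ and uses $\E|\theta_1|\ge1/(2\sqrt d)$. It follows that
\[
\sum_{k\le n-3}\frac{\E\|\bC\|}{d-1}\le4\sqrt{1+\mu_{\max}}\sum_{k}\sqrt{\frac{\Delta_k}{n-k}}=\mathcal O\big(\sqrt{L\log L}\big)=o(n).
\]
Average \eqref{eq:step2} over $k$, let $L\to\infty$, and then let $\lambda\to0$.
\end{proof}

Write $H=\sum_bH_b$, $\Phi=\sum_b\Phi_b$ and $\bar I=\frac n2\sum_b\log(1+\bar\mu_b)$. Every eigenvalue in bin $b$ is at least $\bar\mu_{b+1}$, so
\begin{equation}\label{eq:Ibar}
\bar I\le I_G+\tfrac n2\log(1+\mu_{\max}).
\end{equation}

\emph{Entropy of the target.} Given the bases, apply the chain rule to the coordinates $\bth_{b,k}^\top\bx$, ordered first by $k$ and then by $b$, with the leftover coordinates last. For $k<n$, exchange $\bth_{b,k}$ with $\bth_{b,k+1}$ and enlarge the conditioning. This shows that the $(b,k)$ term is at least $h_0+H_b(k)$. All other terms are at least $h_0$, by conditioning on $\bx_0$. Hence
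\begin{equation}\label{eq:entropy}
h(\bx)\ge Lh_0+\sum_{k=1}^{n-1}H(k)=Lh_0+n\int_0^1H(\lfloor nu\rfloor)\dd u-\mathcal O(B).
\end{equation}

\emph{Cross-entropy of the sampler.} By convexity of the KL divergence, we may condition on the bases, the grid and the vectors $\boldsymbol\xi_j$, and average afterwards. The conditional output density is the product of the batch densities, and we evaluate it at $\bx$.

For $j\ge1$, the query then has the law \eqref{eq:obs} with $\bS=\bP_{k_j}$, so $\E\|\mathbf d_j-\bmm_{k_j}\|^2\le\zeta$. Consider the batch in bin $b$, of size $d=k_{j+1}-k_j$, and apply \eqref{eq:mixture} with $a=1+\|\br_{b,k_j}\|^2/(n-k_j)$. Given $\bx_0$ and $\mathcal G_{k_j}$, each variable $\bth_{b,i}^\top(\bx-\bmm_{k_j})$ with $i>k_j$ has second moment $a$. Since $a\ge1$, the batch residual $\bw$ satisfies
\[
\E\big[\|\bw\|^2/a\big]\le\big(\sqrt d+\sqrt\zeta\big)^2=d+o(L).
\]
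The batch therefore costs at most $d\,(h_0+\Phi_b(k_j))+o(L)$. For $j=0$, take $a=1+\bar\mu_b$ instead. The leftover coordinates and the rounding of $nu_j$ cost $\mathcal O(1)$. The averaged cross-entropy is thus at most
\begin{equation}\label{eq:cross}
Lh_0+\E_T\Big[u_1\bar I+n\sum_{j=1}^N(u_{j+1}-u_j)\,\Phi(k_j)\Big]+o(L).
\end{equation}
Since $U'\ge1$, we have $\PP(k_j=k)\le U(N)/n$ for $1\le j\le N$. By \cref{lem:clt}, we may replace $\Phi$ by $H$ in \eqref{eq:cross}.

\emph{Reduction to the renewal law.} The function $nH(\lfloor nu\rfloor)$ is nonincreasing and right-continuous, with values in $[0,\bar I]$. Hence there is a random variable $\tau\in[0,1]$, independent of $T$, with $\bar I\,\PP(\tau>u)=nH(\lfloor nu\rfloor)$ for $0\le u<1$. For a fixed grid,
\[
\E\tau=\int_0^1\PP(\tau>u)\dd u,\qquad \E\tau^+=u_1+\sum_{j=1}^N(u_{j+1}-u_j)\PP(\tau>u_j).
\]
Subtracting \eqref{eq:entropy} from \eqref{eq:cross} gives $\KL(q_S\,\|\,\hat p)\le\bar I\,\E[\tau^+-\tau]+o(L)$. \cref{thm:renewal} and \eqref{eq:Ibar} complete the proof. \hfill$\square$

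\section{Proof of \cref{prop:conv}}\label{app:conv}

In this appendix, $c>0$ denotes a constant that depends only on $K$, $\delta$ and $\mu_{\max}$, and $L$ is sufficiently large.

\subsection{The Source and the Denoiser}

Take a rooted tree of depth $K$ in which each node of depth $i-1$ has $J_i=\lceil e^{r_i}\rceil$ ordered children. Attach an independent increment with law $\mathcal N(\mathbf0,\bM_{i-1}-\bM_i)$ to each node of depth $i$. Let $\bc_v$ be the sum of the increments on the path from the root to $v$. The source $q$ is the law of $\bc_v$ for a uniformly random leaf $v$.

Fix an $e^{-L}$-net of $\{\bS^{1/2}:\bS\in\mathcal S\}$ in operator norm that is contained in this set, includes $\bI$, and has size $e^{\mathcal O(L^3)}$. The denoiser first replaces $\bS^{1/2}$ by the nearest net point $\bA$, with ties broken in a fixed order. We write $g_i=g_i(\bA^2)$ and call $k=\kappa(\bA^2)$ the level of the query.

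Let $\Pi$ be the projection onto the ball of radius $L$. For a node $v$ of depth $i$, with $\mathbf z\sim\mathcal N(\bc_v,\bM_i)$, define
\[
\varphi_v(\by)\coloneqq\mathcal N(\by;\bA\bc_v,\bI+\bA\bM_i\bA),\qquad
\bH_v(\by)\coloneqq\E_{\mathbf z}\big[\big(1,\Pi(\mathbf z)/L\big)\,\mathcal N(\by;\bA\mathbf z,\bI)\big]\in\mathbb R^{1+L}.
\]
The first coordinate of $\bH_v$ is $\varphi_v$, and $\|\bH_v\|\le\sqrt2\,\varphi_v$. If $w$ is a child of $v$, averaging over the increment of $w$ gives
\begin{equation}\label{eq:mart}
\E[\bH_w(\by)\,|\,\bc_v]=\bH_v(\by).
\end{equation}

The decoder starts at the root. For $i=1,\dots,k$, it moves from its current node $v$ to the first child $w$ satisfying
\begin{equation}\label{eq:test}
\varphi_w(\by)\ge e^{g_i-\delta L}\varphi_v(\by).
\end{equation}
We say that the query \emph{visits} the nodes on this path. If at some step no child qualifies, the denoiser returns $\mathbf0$. Otherwise the decoder ends at a node $v$ of depth $k$. Let $(\tilde f_v,\tilde{\mathbf F}_v)$ be the average of $\bH_w$ over the children $w$ of $v$, or $\bH_v$ itself if $v$ is a leaf. The denoiser returns $L\,\tilde{\mathbf F}_v(\by)/\tilde f_v(\by)$, which has norm at most $L$.

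\subsection{Accuracy}

\begin{lemma}\label{lem:accuracy}
With probability tending to one over the tree, the following hold: $q$ satisfies the covariance constraint, $\bD$ is $e^{-cL}$-accurate for $q$, and the query $(\bx,\bI)$ with $\bx\sim q_S$ visits a leaf with probability at least $1-e^{-cL}$.
\end{lemma}

\begin{proof}
\emph{Moments.} Since $\kappa(\bI)=K$, there are $e^{\mathcal O(L)}$ leaves, and each has law $\mathcal N(\mathbf0,\bM_0)$. By a union bound, all have norm at most $L$ with probability tending to one. After whitening on the range of $\bM_0$, the second moment of $q$ is an average of $J_1\ge e^{3\delta L}$ independent matrices, one for each first-level subtree. Each has mean $\bI$ and mean squared Frobenius deviation at most $L(L+1)$. By Chebyshev's inequality, the second moment is at most $(1+\delta)\bM_0\preceq\bSig$ with probability tending to one.

\emph{Two error terms.} Fix a net point $\bA$. For a given tree, let $\pi$ be the probability that the decoder, applied to $\by=\bA\bx_0+\beps$, does not end at the depth-$k$ ancestor of the true leaf. Let
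\[
\chi\coloneqq\sum_{i=k+2}^K\ \operatorname*{avg}_{v\text{ of depth }i-1}\ \int\Big\|\frac1{J_i}\sum_{w\text{ child of }v}\bH_w-\bH_v\Big\|\dd\by .
\]
Suppose that $w$ is a random child of $v$ at depth $i$, and $\by\sim\varphi_w$. Then $\log(\varphi_w/\varphi_v)(\by)-g_i$ is half the difference of two chi-square variables with $L$ degrees of freedom. Therefore
\begin{equation}\label{eq:conc}
\PP\big(|\log(\varphi_w/\varphi_v)(\by)-g_i|>\delta L\big)\le4e^{-\delta^2L/8}.
\end{equation}

For $i\le k$, the true child fails \eqref{eq:test} with probability at most $4e^{-\delta^2L/8}$. Given $\bc_v$ and the increments of the earlier siblings, the observation has density $\varphi_v$. Each of these siblings then passes \eqref{eq:test} with probability at most $e^{\delta L-g_i}$, and $J_ie^{\delta L-g_i}\le2e^{-\delta L}$.

For $i\ge k+2$, split each $\bH_w$ according to whether $\varphi_w\le e^{g_i+\delta L}\varphi_v$, and use \eqref{eq:mart}. At each $\by$, the average of the truncated parts deviates from its mean by at most $\sqrt2\,\varphi_v\,(e^{g_i+\delta L}/J_i)^{1/2}$ in root mean square. By \eqref{eq:sep}, this is at most $\sqrt2\,\varphi_ve^{-\delta L/2}$. By \eqref{eq:conc}, the remaining parts contribute at most $8\sqrt2\,e^{-\delta^2L/8}$ to the expected integral.

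\emph{Uniformity over the net.} Only layers $i\ge2$ occur in $\chi$. We can thus write $\pi+\chi=J_1^{-1}\sum_{a=1}^{J_1}Z_a$, where $Z_a\in[0,4K]$ is the contribution of the $a$-th first-level subtree. Because the decoder selects the \emph{first} qualifying child, $Z_a$ depends only on the subtrees $1,\dots,a$. The preceding bounds hold conditionally on the subtrees $1,\dots,a-1$, and bound the conditional mean of $Z_a$ by $19Ke^{-\delta^2L/8}$. By the Azuma-Hoeffding inequality,
\[
\PP\big(\pi+\chi>19Ke^{-\delta^2L/8}+e^{-\delta L}\big)\le\exp\big(-e^{\delta L}/(8K^2)\big).
\]
A union bound gives $\pi+\chi\le e^{-cL}$ at all net points with probability tending to one. The case $\bA=\bI$ proves the last claim of the lemma.

\emph{Denoising error.} Fix such a tree and any $\bS\in\mathcal S$, with net point $\bA$. Replacing $\bA$ by $\bS^{1/2}$ changes the density of $\by$ given a leaf by at most $Le^{-L}$ in $L^1$.

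Let $V$ be the depth-$k$ ancestor of the true leaf. Let $f_v$ be the density of $\by$ given $V=v$ under \eqref{eq:obs}, and put $\mathbf F_v=f_v\,\E[\bx_0|\by,V=v]/L$. Telescoping over the layers $i\ge k+2$ gives
\[
\operatorname*{avg}_v\int\big\|(f_v,\mathbf F_v)-(\tilde f_v,\tilde{\mathbf F}_v)\big\|\dd\by\le\chi+\sqrt2Le^{-L}.
\]
Since $\|\tilde{\mathbf F}_v\|\le\tilde f_v$, we have
\[
f_v\,\big\|\tilde{\mathbf F}_v/\tilde f_v-\mathbf F_v/f_v\big\|\le|f_v-\tilde f_v|+\|\mathbf F_v-\tilde{\mathbf F}_v\| .
\]
By Jensen's inequality, and separating the event of a decoding error,
\[
\E\|\bD-\E[\bx_0|\by]\|\le\E\|\bD-\E[\bx_0|\by,V]\|\le2L\big(\pi+Le^{-L}\big)+\sqrt2L\big(\chi+\sqrt2Le^{-L}\big).
\]
The error has norm at most $2L$, so its second moment is exponentially small as well.
\end{proof}

\subsection{Probability of Reaching a Leaf}

Fix a sampler. Regard its output as one more query $(\hat\bx,\bI)$, made in round $N+1$.

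\begin{lemma}\label{lem:hard}
Over the tree and the seed, the output visits a leaf with probability at most $\big(2(NQ+1)\big)^Ke^{-\Gamma+K\delta L}$.
\end{lemma}

\begin{proof}
Suppose that the output visits the path $v_1,\dots,v_K$. Let $t_i$ be the first round in which some query visits $v_i$, so that $t_1\le\dots\le t_K\le N+1$. Let $k_t$ be the number of indices $i$ with $t_i\le t$. For each round $t$ with $k_t>k_{t-1}$, select a query of that round that visits $v_{k_t}$. It has level at least $k_t$ and visits all ancestors of $v_{k_t}$. Let $j_i$ be the index of the query selected in round $t_i$. The \emph{pattern} $(j_1,\dots,j_K)$ determines all $t_i$ and $k_t$, and there are at most $(NQ+1)^K$ patterns. Fix one.

For a node $v$ of depth $m\ge1$ with path $v_1,\dots,v_m=v$, let $\mathcal E_v$ be the event that, for every $i\le m$,
\begin{itemize}
\item query $j_i$ has level at least $k_{t_i}$ and visits $v_i$, and
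\item no query before round $t_i$ visits $v_i$.
\end{itemize}
Put $P_m=\sum_{v\text{ of depth }m}\PP(\mathcal E_v)$. A query visits at most one node of each depth. Hence $P_1\le1$, and the events $\mathcal E_w$ for the children $w$ of $v$ are disjoint subsets of $\mathcal E_v$. In particular, $P_{m+1}\le P_m$.

Let $\mathcal F_v$ be generated by the seed and all increments other than those strictly below $v$. Whether a given query visits $v$ does not depend on the increments strictly below $v$. If it does not visit $v$, its answer does not depend on them either. Consider the modified run in which every query that visits $v$ is answered by $\mathbf0$. This run is $\mathcal F_v$-measurable. It issues the same queries as the true run up to and including the first round in which $v$ is visited. Consequently $\mathcal E_v\in\mathcal F_v$, and on $\mathcal E_v$ the query $j_m$ is $\mathcal F_v$-measurable.

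Now suppose that $t_{m+1}=t_m=t$, so that $j_{m+1}=j_m$. The increments of the children of $v$ are independent of $\mathcal F_v$. By \eqref{eq:mart} and Markov's inequality, on $\mathcal E_v$ the conditional probability that some child passes \eqref{eq:test} for query $j_m$ is at most
\[
J_{m+1}\,e^{\delta L-g_{m+1}}\le2\exp\big(r_{m+1}-\gamma_{m+1,t}+\delta L\big).
\]
Here we used that the query has level at least $k_t$, and that its SNR matrix is $\bI$ if $t=N+1$. Thus $P_{m+1}$ is at most $P_m$ times this factor.

The indices $i$ with $t_i=t_{i-1}=t$ are exactly those with $k_{t-1}+2\le i\le k_t$. Multiplying the factors gives $P_K\le2^Ke^{-\Gamma+K\delta L}$. Summing over the patterns proves the lemma.
\end{proof}

\subsection{Completion of the Proof}

For a given tree, let $\mathcal A$ be the set of points $\bx$ such that the query $(\bx,\bI)$ visits a leaf. The event in \cref{lem:accuracy} has probability at least $1/2$. By \cref{lem:hard}, it contains a tree for which
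\[
\hat p(\mathcal A)\le2\big(2(NQ+1)\big)^Ke^{-\Gamma+K\delta L},\qquad q_S(\mathcal A)\ge1-e^{-cL}.
\]
By \eqref{eq:regime}, $e^{-cL}\le\zeta$ for large $L$, so the pair $(q,\bD)$ is admissible in \eqref{eq:minimax}. Also $K\log(NQ+1)=o(L)$ and $\Gamma=\mathcal O(L)$. Data processing for the indicator of $\mathcal A$ now gives
\[
\KL(q_S\,\|\,\hat p)\ge q_S(\mathcal A)\log\frac1{\hat p(\mathcal A)}-\log2\ge\Gamma-K\delta L-o(L).
\]
The error term does not depend on the sampler, which proves \cref{prop:conv}. \hfill$\square$

\end{document}
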